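# Minimax Estimation of the Mean Rate of the Clock in Discretely Observed Subordinate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subordinate diffusion is a diffusion run on an independent, unobserved Lévy clock. Within a parametric family of clocks, the mean rate of the clock can be estimated from $N$ observations with error of order $N^{-1/2}$. This paper asks what accuracy remains when the family is dropped and only a bound $V$ on the variance rate is kept. We bound the minimax absolute error from above and below by $(1+o(1))V/(16K)$, where $K$ sums the reciprocals of the eigenvalues that are resolved at a level proportional to $\log N$. The risk tends to zero if and only if the diffusion has a natural boundary. For the Ornstein-Uhlenbeck process with mean reversion $\kappa$, it is asymptotic to $\kappa V/(16\log\log N)$. This value is attained with unknown diffusion parameters and cannot be improved by continuous observation. If the Lévy density is completely monotone, the risk always tends to zero and takes the form $V/(4K^2)$, with the eigenvalues replaced by their square roots. The estimators and the least favorable clocks are explicit.

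*Keywords*: subordinate diffusions, time change, minimax risk, eigenfunctions, Blaschke products.

## 1 Introduction

Running a diffusion $X$ on an independent Lévy subordinator $T$ produces the Markov process $Y_t=X_{T_t}$. Such processes have state-dependent jumps but keep the eigenfunctions of $X$. They serve as models for commodity prices (Li and Linetsky 2014), volatility indices (Guo and Li 2017) and time-dependent priors (Judd and Spanò 2026). The process $T$, which we call the clock, is not observed.

Guo and Li (2017) fix the scale of $X$, estimate its remaining parameters, and then fit a parametric clock using eigenfunctions. In their examples the clock is inverse Gaussian, with mean rate $\mu=E[T_1]$ and variance rate $v=\mathrm{Var}[T_1]$, and both are estimated at speed $N^{-1/2}$. The mean rate has a meaning for any clock, since it converts calendar time into diffusion time. We ask how accurately it can be estimated without the inverse Gaussian assumption.

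The answer is governed by a horizon $H$, equal to twice the sum of the reciprocals of the resolved eigenvalues. The data measure the contribution to $\mu$ of the clock's jumps up to size $H$. They cannot tell jumps of size about $H$ from jumps of size about $2H$. For the Ornstein-Uhlenbeck (OU) process, $H$ grows only like $2\kappa^{-1}\log\log N$.

### 1.1 Subordinate Diffusions

Let $X$ have drift $b$, volatility $\sigma$ and generator $\mathcal G$ on an interval with endpoints $l<r$.

**Assumption 1.** (1) $X$ is ergodic with stationary density $q$ and is reflected at any accessible endpoint. The functions $b$ and $\sigma>0$ are $C^2$ on $(l,r)$.

(2) The operator $-\mathcal G$ on $L^2(q)$ has discrete spectrum $0=\lambda_0<\lambda_1<\cdots$, and $\sum_n e^{-t\lambda_n}<\infty$ for all $t>0$.

This assumption is in force throughout. We write $\varphi_n$ for the orthonormal eigenfunctions and $\|\varphi_n\|_p$ for their norms in $L^p(q)$. Our eigenvalues have the opposite sign to those of Guo and Li.

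A clock with drift $\gamma$ and Lévy measure $\nu$ has Laplace exponent, mean rate and variance rate

$$\phi(\lambda)=\gamma\lambda+\int(1-e^{-\lambda s})\nu(ds),\qquad \mu=\gamma+\int s\,\nu(ds),\qquad v=\int s^2\nu(ds).$$

We observe the stationary process $Y$ at $t_i=i\Delta$, $0\le i\le N$. Its transition operator over one step has eigenfunctions $\varphi_n$ and eigenvalues

$$m_n=e^{-\Delta\phi(\lambda_n)}.\tag{1.1}$$

Fix $0<\mu_-<\mu_+$ and $V>0$. Let $\mathcal C_1$ be the class of all clocks with $\mu_-\le\mu\le\mu_+$ and $v\le V$. Let $\mathcal C_2\subset\mathcal C_1$ consist of those with a completely monotone Lévy density, a property shared by all tempered stable clocks. For these, $\nu(ds)=\int_{(0,\infty)}ye^{-ys}M(dy)\,ds$ for a measure $M$ (Schilling et al. 2012, Chapter 6), and

$$\phi(z)=\gamma z+\int\frac{z}{z+y}M(dy),\qquad \mu=\gamma+\int\frac{M(dy)}y,\qquad v=2\int\frac{M(dy)}{y^2}.\tag{1.2}$$

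The object of study is

$$R_k(N)=\inf_{\hat\mu}\sup_{T\in\mathcal C_k}E|\hat\mu-\mu|,\qquad k=1,2.$$

The diffusion is taken as known, except in Section 5.2. Our lower bounds therefore also hold when it is unknown.

### 1.2 Issues and Related Literature

The first issue is that $\mu=\phi'(0)$, while by (1.1) the data see $\phi$ only on the spectrum. This is visible in the identification theorem of Guo and Li (2017, Theorem 2.1), which builds on Hansen et al. (1998). It is classical that these values determine $\phi$ when $\sum1/\lambda_n=\infty$ (Müntz's theorem; see Feller 1968), but this gives no error bound. The second issue is that only finitely many values can be estimated, and close eigenvalues carry nearly the same information.

Conley et al. (1997) estimate the diffusion up to scale and leave the clock aside. Chorowski and Trabs (2016) obtain minimax rates for a randomly sampled diffusion, but they observe the sampling times. The closest work on an unobserved random time is Belomestny and Schoenmakers (2014), where the underlying process is a Lévy process. Their data give the Laplace transform of the random time along a whole curve, and their rates are powers of $N$ or of $\log N$. Brown and Grabovsky (2024) study extrapolation of completely monotone functions known on an interval. We know of no earlier risk bound for the clock of an ergodic subordinate diffusion outside parametric families.

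This paper goes beyond these results in three ways.

1. It gives upper and lower bounds of the same form for every diffusion satisfying Assumption 1, with no spacing condition on the spectrum.
2. It finds the exact asymptotic constant for the OU, square-root and 3/2 diffusions over $\mathcal C_1$, and for Jacobi and reflected diffusions over $\mathcal C_2$.
3. It shows that, for the VIX diffusion fitted by Guo and Li, the mean rate has no uniformly consistent estimator over $\mathcal C_1$ but has one over $\mathcal C_2$.

Several tools are borrowed. Estimation through eigenfunctions is due to Kessler and Sørensen (1999). Pairing a linear estimator with a two-point lower bound follows optimal recovery (Donoho 1994), and matching about $\log N$ moments is standard for mixtures (Wu and Yang 2020). Blaschke products were used to quantify Müntz approximation by Newman (1974). Lemma 2.3 is a Fekete point argument. The construction for $\mathcal C_2$ uses Chebyshev-Markov rational functions (Borwein and Erdélyi 1995).

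### 1.3 Organization of the Paper

Section 2 defines the resolved part of the spectrum, and Section 3 constructs the estimators. Section 4 proves the main theorem. Section 5 gives examples and Section 6 concludes. Proofs for Sections 2, 3 and 5.2 are in the appendix.

The letters $c,C$ denote positive constants that may depend on $X,\Delta,\mu_\pm$ and $V$, but not on the clock or on $N$. For $k\in\{1,2\}$ put

$$\omega_n=\lambda_n^{1/k},\qquad \rho_1(K)=\frac V{16K},\qquad \rho_2(K)=\frac V{4K^2}.$$

For a finite list $S$ of positive numbers, put

$$B_S(z)=\prod_{\omega\in S}\frac{\omega-z}{\omega+z},\qquad K(S)=\sum_{\omega\in S}\frac1\omega .$$

The Laplace transform of $f$ is written $\mathcal Lf$.

## 2 The Resolved Part of the Spectrum

The full sum $\sum1/\lambda_n$ is Kemeny's constant. The next lemma is known (see Cheng and Mao 2015 and Pinsky 2019), and we include its short proof. Let $Q$ be the distribution function of $q$, and let $A=\sigma^2q/2$.

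**Lemma 2.1.** *We have*

$$\sum_{n\ge1}\frac1{\lambda_n}=\int_l^r\frac{Q(1-Q)}{A}\,dx,$$

*and this is infinite if and only if $l$ or $r$ is a natural boundary. Moreover, $\sum_{n\ge1}\lambda_n^{-1/2}=\infty$ in all cases.*

A sample gives access to only part of these sums. In the following definition, $u$ will be a multiple of $\log N$.

**Definition 2.1.** Let $u\ge1$ and $n\ge1$. The point $\omega_n$ is *visible* at level $u$ if $\lambda_n\le u$ and $\|\varphi_n\|_1\ge e^{-u}$. A set $S$ of visible points is *resolved* at level $u$ if

$$|B_{S\setminus\{\omega\}}(\omega)|\ge e^{-u}\quad\text{for all }\omega\in S.$$

Let $K_k(u)$ be the maximum of $K(S)$ over resolved sets.

Every finite set of points $\omega_n$ is resolved for large $u$. Hence $K_k(u)$ increases to $\sum_n\lambda_n^{-1/k}$. The following condition is used only to evaluate $K_k$.

**Assumption 2.** For all $n\ge1$, $\lambda_{n+1}/\lambda_n\ge1+c/n$ and $\|\varphi_n\|_1\ge e^{-C(n\vee\lambda_n)}$.

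Put $\Sigma_k(u)=\sum_{n\ge1:\,n\vee\lambda_n\le u}\lambda_n^{-1/k}$.

**Lemma 2.2.** *(1) A set resolved at level $u$ has at most $Cu^2$ points. Also $K_k(u)\le7\Sigma_k(u)\le Cu$.*

*(2) Under Assumption 2, $K_k(u)\ge\Sigma_k(cu)$.*

*(3) If Assumption 2 holds and $\lambda_n\ge cn^k$, then for each fixed $a>0$,*

$$K_k(au)=\sum_{0<\lambda_n\le u}\lambda_n^{-1/k}+O(1).$$

The next lemma is the reason no spacing condition is needed in the main theorem.

**Lemma 2.3.** *For each $u\ge1$ there is a resolved set $S$ such that $|B_S(\omega)|\le e^{-u}$ at every visible point $\omega$.*

## 3 An Estimation Procedure for the Mean Rate

We first estimate $\phi$ at the visible eigenvalues. We then extrapolate to $\phi'(0)$ by a linear combination.

### 3.1 The Laplace Exponent at the Eigenvalues

Define

$$\hat m_n=\frac1{N\|\varphi_n\|_1}\sum_{i=1}^N\operatorname{sgn}(\varphi_n(Y_{t_{i-1}}))\,\varphi_n(Y_{t_i}),\qquad \hat\phi_n=-\frac1\Delta\log\big(\hat m_n\vee e^{-\Delta\mu_+\lambda_n}\big).$$

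The bounded weight avoids any need for higher moments of $\varphi_n$.

**Lemma 3.1.** *Uniformly over $\mathcal C_1$, for any square integrable $F(Y_0,Y_\Delta)$,*

$$\mathrm{Var}\Big[\frac1N\sum_{i=1}^NF(Y_{t_{i-1}},Y_{t_i})\Big]\le\frac CN\,E[F(Y_0,Y_\Delta)^2].\tag{3.1}$$

*If $\omega_n$ is visible at level $u$, then $E|\hat\phi_n-\phi(\lambda_n)|\le Ce^{(1+\Delta\mu_+)u}N^{-1/2}$.*

### 3.2 The Choice of the Weights

For $k=1$, the key fact is that $B_S$ acts on smooth functions as a time delay. Fix a smooth probability density $\chi$ supported in $[1/2,1]$. Given a list $S$ with $K(S)\ge8$, put

$$H=2K(S),\qquad \tau=H^{3/4}\le H/2,\qquad \chi_\tau(s)=\tau^{-1}\chi(s/\tau).$$

**Lemma 3.2.** *Let $S$ be a list in $[\lambda_1,\infty)$, with repetitions allowed and $K(S)\ge8$. Define $g$ on $(0,\infty)$ by $\mathcal Lg=B_S\,\mathcal L\chi_\tau$. Then $\eta=g-\chi_\tau(\cdot-H)$ satisfies*

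$$\|e^{s/H}\eta(s)\|_{L^2(0,\infty)}\le CH^{-13/8}.$$

Now let $S$ be a set of distinct points and $K=K(S)$. We define weights $a_\omega$, $\omega\in S$, as follows.

- For $k=1$, let $f(s)=\sum_{\omega\in S}a_\omega\omega^2e^{-\omega s}$ be the orthogonal projection of $\chi_\tau(H-s)$ onto the span of these exponentials in $L^2(0,\infty)$.
- For $k=2$, let $a_\omega=\big(K^2\omega^4B_{S\setminus\{\omega\}}(\omega)\big)^{-1}$.

**Proposition 3.1.** *Let $S\subset[\omega_1,\infty)$ and $K=K(S)\ge8$. Then $|a_\omega|\le C/|B_{S\setminus\{\omega\}}(\omega)|$, and every clock in $\mathcal C_k$ satisfies*

$$\Big|\sum_{\omega\in S}a_\omega\phi(\omega^k)+\rho_k(K)-\mu\Big|\le\rho_k(K)\,(1+CK^{-1/8}).$$

*The constants depend on $X$ only through a positive lower bound for $S$.*

For the estimator, take $u=c_*\log N$ with $c_*=1/(8+4\Delta\mu_+)$, and a resolved set $S$ with $K(S)=K_k(u)$. Let $\hat\mu$ be the point of $[\mu_-,\mu_+]$ nearest to

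$$\sum_{\omega_n\in S}a_{\omega_n}\hat\phi_n+\rho_k(K(S)).\tag{3.2}$$

If $K(S)<8$, set $\hat\mu=\mu_-$.

## 4 The Minimax Risk

We begin with the least favorable clocks. Put $\gamma_0=(\mu_-+\mu_+)/2$.

**Proposition 4.1.** *Let $S$ be a list in $[\omega_1,\infty)$, with repetitions allowed and $K=K(S)$ sufficiently large. There are two clocks in $\mathcal C_k$, both with drift $\gamma_0$, such that*

$$\mu_1-\mu_0\ge2\rho_k(K)(1-CK^{-1/4}),\qquad |\phi_1(\lambda)-\phi_0(\lambda)|\le C|B_S(\lambda^{1/k})|\quad(\lambda\ge\lambda_1).$$

*For $k=1$, the second bound holds with an extra factor $e^{-\lambda}$.*

*Proof. Case $k=1$.* Extend $g$ and $\eta$ from Lemma 3.2 by zero to the negative axis, and put $h(s)=g(s-H)-g(s)$. Then

$$\mathcal Lh(z)=(e^{-Hz}-1)B_S(z)\mathcal L\chi_\tau(z),$$

so $\int h=0$ and $\int sh(s)\,ds=H$. Also

$$h=\chi_\tau(\cdot-2H)-\chi_\tau(\cdot-H)+\eta(\cdot-H)-\eta .$$

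Lemma 3.2 and the Cauchy-Schwarz inequality give $\int(1+s/H)^2|\eta(s)|\,ds\le CH^{-9/8}$. Hence the positive and negative parts of $h$ satisfy

$$\int sh_\pm\,ds\le CH,\qquad \int s^2h_\pm\,ds\le4H^2(1+CH^{-1/4}).$$

Let $\theta$ be $V$ divided by the last bound. Take the Lévy densities $\theta h_+$ for clock 1 and $\theta h_-$ for clock 0. Then $v_i\le V$ and $0\le\mu_i-\gamma_0\le C/H$, so both clocks belong to $\mathcal C_1$ for large $K$.

Moreover, $\mu_1-\mu_0=\theta H$, which gives the first bound. Finally, $\phi_1-\phi_0=-\theta\mathcal Lh$, and $\mathcal L\chi_\tau(\lambda)\le e^{-\lambda}$ because $\chi_\tau$ vanishes on $[0,1]$.

*Case $k=2$.* Add two copies of $\omega_1$ to $S$. Let the new list have $n$ entries, Blaschke product $B_+$ and reciprocal sum $K_+=K+2/\omega_1$. Let $\Theta(\xi)=\sum\arctan(\xi/\omega)$, summed over the new list, so that $B_+(i\xi)=e^{-2i\Theta(\xi)}$. Define $\xi_j$ by $\Theta(\xi_j)=j\pi/2$ for $1\le j<n$. Put

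$$D(w^2)=\frac{4K_+wB_+(w)}{(1-B_+(w)^2)(1-w^2/\omega_1^2)^2}.$$

The right side is even because $B_+(-w)=1/B_+(w)$. Thus $D$ is a rational function, with $D(0)=1$ and $D(\infty)=0$.

The double zero of $B_+$ at $\omega_1$ cancels the last factor of the denominator. Since $|B_+|=1$ only on the imaginary axis, the poles of $D$ can be read from

$$D(-\xi^2)=\frac{2K_+\xi}{\sin(2\Theta(\xi))\,(1+\xi^2/\omega_1^2)^2}.$$

They are simple and lie at $-\xi_j^2$. Computing residues gives

$$D(z)=\sum_{j=1}^{n-1}(-1)^{j+1}\frac{d_j\xi_j^2}{z+\xi_j^2},\qquad d_j=\frac{2K_+}{\Theta'(\xi_j)(1+\xi_j^2/\omega_1^2)^2}.$$

We have $K_+/(1+\xi^2/\omega_1^2)\le\Theta'(\xi)\le K_+$. Therefore $\xi_j\ge j\pi/(2K_+)$ and $0<d_j\le2/(1+\xi_j^2/\omega_1^2)$. Using $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$, it follows that

$$\sum_jd_j\le2K_+\omega_1,\qquad \sum_{j\text{ odd}}\frac{d_j}{\xi_j^2}\le K_+^2,\qquad \sum_{j\text{ even}}\frac{d_j}{\xi_j^2}\le\frac{K_+^2}3 .$$

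Let $\delta=V/(2K_+^2)$. In (1.2), let $M_1$ put mass $\delta d_j\xi_j^2$ at $\xi_j^2$ for odd $j$, and let $M_0$ do the same for even $j$. Then $v_i\le V$ and $0\le\mu_i-\gamma_0\le C/K$, so both clocks belong to $\mathcal C_2$ for large $K$. Also $\phi_1(z)-\phi_0(z)=\delta zD(z)$, so $\mu_1-\mu_0=\delta$.

For $w\ge\omega_1$ we have

$$1-B_+(w)^2\ge1-\Big(\frac{w-\omega_1}{w+\omega_1}\Big)^2=\frac{4w\omega_1}{(w+\omega_1)^2}.$$

Substituting this in the definition of $D$ gives $w^2|D(w^2)|\le K_+\omega_1^3|B_S(w)|$. Since $\delta K_+$ is bounded, the second bound follows. ∎

We can now state the main result. Put $C_*=4+4/(\gamma_0\Delta)$.

**Theorem 4.1.** *Let Assumption 1 hold.*

*(1) Suppose that $k=2$, or that $k=1$ and $X$ has a natural boundary. Then $K_k(u)\to\infty$ and*

$$(1-o(1))\,\rho_k\big(K_k(C_*\log N)\big)\le R_k(N)\le(1+o(1))\,\rho_k\big(K_k(c_*\log N)\big).$$

*The estimator defined by (3.2) satisfies the upper bound.*

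*(2) If $X$ has no natural boundary, then $\inf_NR_1(N)>0$.*

*Proof.* The divergence of $K_k$ follows from Lemma 2.1.

*Upper bound.* Let $u=c_*\log N$. The weights in (3.2) are at most $Ce^u$ in absolute value, and there are at most $Cu^2$ of them. By Lemma 3.1, replacing $\hat\phi_n$ by $\phi(\lambda_n)$ changes (3.2) in mean absolute value by at most

$$Cu^2e^{(2+\Delta\mu_+)u}N^{-1/2}\le CN^{-1/4}\log^2N .$$

This is $o(\rho_k(K_k(u)))$ because $K_k(u)\le Cu$. Proposition 3.1 bounds the remaining error.

*Lower bound.* Let $u=C_*\log N$ and take $S$ from Lemma 2.3. In case (1), put $\bar K=K_k(u)$. In case (2), let $\bar K\ge\sum1/\lambda_n$ be a large fixed number. Append copies of $\omega_1$ to $S$ until $\bar K\le K(S)\le\bar K+1/\omega_1$. This does not increase $|B_S|$ on $(0,\infty)$.

Apply Proposition 4.1, and let $P_0,P_1$ be the two laws of the sample. By (1.1), the difference of the two laws of $(Y_0,Y_\Delta)$ has density

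$$\sum_{n\ge1}(m_n^{(1)}-m_n^{(0)})\varphi_n(x)\varphi_n(y)$$

with respect to $q\otimes q$. Both chains have stationary density $q$. Replacing one transition at a time therefore gives

$$\|P_1-P_0\|_{TV}\le N\sum_{n\ge1}|m_n^{(1)}-m_n^{(0)}|\,\|\varphi_n\|_1^2 .\tag{4.1}$$

Since both clocks have drift $\gamma_0$,

$$|m_n^{(1)}-m_n^{(0)}|\le Ce^{-\gamma_0\Delta\lambda_n}|B_S(\omega_n)|.$$

Both $|B_S(\omega_n)|$ and $\|\varphi_n\|_1$ are at most 1. If $\lambda_n\le u$, one of them is at most $e^{-u}$, by Lemma 2.3 and the definition of visibility. Splitting (4.1) at $\lambda_n=u$ and using Assumption 1(2), we obtain

$$\|P_1-P_0\|_{TV}\le CN\big(e^{-u}+e^{-\gamma_0\Delta u/2}\big)\le C/N.$$

For any estimator, the triangle inequality gives

$$\max_{i}E_i|\hat\mu-\mu_i|\ge\tfrac12(\mu_1-\mu_0)\big(1-\|P_1-P_0\|_{TV}\big).$$

This proves the lower bound in (1). In case (2) it gives $\liminf R_1(N)>0$, and $R_1$ is nonincreasing. ∎

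Combining the theorem with Lemma 2.2(3) gives an exact formula.

**Corollary 4.1.** *If Assumption 2 holds, $\lambda_n\ge cn^k$ and $\sum\lambda_n^{-1/k}=\infty$, then*

$$R_k(N)\sim\rho_k\Big(\sum_{0<\lambda_n\le\log N}\lambda_n^{-1/k}\Big).$$

Guo and Li work with pure jump clocks, and in their simulations faster sampling reduces the standard error of $\mu$. Over $\mathcal C_1$, neither feature changes the bounds.

**Corollary 4.2.** *For $k=1$, Theorem 4.1 remains true if the clocks are required to have no drift, if the whole path on $[0,N\Delta]$ is observed, or both.*

*Proof.* The upper bound is inherited. For the lower bound, replace the common drift in Proposition 4.1 by a driftless inverse Gaussian clock with mean rate $\gamma_0$ and variance rate $\varepsilon$, and replace $V$ by $V-\varepsilon$. For sampling step $\Delta'=2^{-j}\Delta$, the extra factor in Proposition 4.1 gives

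$$|m_n^{(1)}-m_n^{(0)}|\le C\Delta'e^{-\lambda_n}|B_S(\lambda_n)|.$$

Apply (4.1) with $2^jN$ steps. The total variation distance is at most $CN\Delta e^{-u/2}\le C/N$, uniformly in $j$. These samples generate the $\sigma$-field of the path as $j\to\infty$, so the same bound holds for the laws of the paths. Finish as before and let $\varepsilon\to0$. ∎

## 5 Examples

### 5.1 Three Types of Spectrum

Table 1 follows from Theorem 4.1, Lemma 2.2 and Corollary 4.1 once Assumption 2 is checked. Here $L=\int_l^rdx/\sigma(x)$.

| Diffusion | $\lambda_n$ | $R_1(N)$ | $R_2(N)$ |
|---|---|---|---|
| Ferrari-Spohn | $\asymp n^{2/3}$ | $\asymp(\log N)^{-1/3}$ | $\asymp(\log N)^{-4/3}$ |
| OU, square-root | $\kappa n$ | $\sim\dfrac{\kappa V}{16\log\log N}$ | $\asymp(\log N)^{-1}$ |
| Jacobi, reflected | $\sim\dfrac{\pi^2n^2}{2L^2}$ | bounded away from 0 | $\sim\dfrac{\pi^2V}{2L^2(\log\log N)^2}$ |

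*Table 1: Minimax risk for the mean rate.*

**Example 1.** For the OU process, hypercontractivity gives $\|\varphi_n\|_4\le3^{n/2}$. By Hölder's inequality, $\|\varphi_n\|_1\ge\|\varphi_n\|_4^{-2}\ge3^{-n}$.

For the square-root process, $\varphi_n$ is a normalized Laguerre polynomial of parameter $\alpha>-1$ in a rescaled variable $y$. Integrating it against $e^{-y}$, by means of the generating function, gives $\|\varphi_n\|_1\ge\binom{n+\alpha}n^{1/2}2^{-n-\alpha-1}$.

In both cases $K_1(u)=\kappa^{-1}\log u+O(1)$ and $K_2(u)\asymp\sqrt u$.

**Example 2.** The Jacobi diffusion $dX=\kappa(\vartheta-X)dt+\sigma\sqrt{X(1-X)}\,dW$ has $\lambda_n=\kappa n+\sigma^2n(n-1)/2$ and $L=\pi/\sigma$. A reflected diffusion with $C^2$ coefficients and $\sigma>0$ on a compact interval has $\sqrt{2\lambda_n}=\pi n/L+O(1/n)$, by the Liouville transformation.

In both cases $\|\varphi_n\|_\infty$ grows at most polynomially, and $\|\varphi_n\|_1\ge1/\|\varphi_n\|_\infty$. Thus $K_2(u)=(L/(\sqrt2\pi))\log u+O(1)$.

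**Example 3.** Let $-\alpha_0>-\alpha_1>\cdots$ be the zeros of the Airy function, and put $y_n(x)=\mathrm{Ai}(x-\alpha_n)/\mathrm{Ai}'(-\alpha_n)$. The diffusion of Ferrari and Spohn (2005) lives on $(0,\infty)$, with $\sigma=\sqrt2$ and $b=2y_0'/y_0$. It has $q=y_0^2$, $\varphi_n=y_n/y_0$ and $\lambda_n=\alpha_n-\alpha_0$. Its eigenvalue gaps are of order $n^{-1/3}$.

From $y_n''=(x-\alpha_n)y_n$, $y_n(0)=0$ and $y_n'(0)=1$, we get $y_n(x)\ge x/2$ on $[0,\alpha_n^{-1/2}]$. Hence $\|\varphi_n\|_1=\int|y_n|y_0\,dx\ge\alpha_n^{-3/2}/12$. Thus $K_1(u)\asymp u^{1/3}$ and $K_2(u)\asymp u^{2/3}$.

### 5.2 The OU Process with Unknown Parameters

Consider $dX=\kappa(\vartheta-X)dt+\sigma dW$, with $\sigma$ fixed to set the scale. Let $\hat\vartheta$ and $\hat\varsigma^2$ be the sample mean and variance, and put $\hat\kappa=\sigma^2/(2\hat\varsigma^2)$. This is the first step of Guo and Li.

Let $h_j$ be the orthonormal Hermite polynomials for the standard normal law. Put $\hat Z_i=(Y_{t_i}-\hat\vartheta)/\hat\varsigma$ and $n=\lfloor\log N/\log\log N\rfloor$. Define $\hat\mu$ as in Section 3, with $\lambda_j$ replaced by $\hat\kappa j$ and with

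$$S=\{\hat\kappa,2\hat\kappa,\dots,n\hat\kappa\},\qquad \hat m_j=\frac1N\sum_{i=1}^Nh_j(\hat Z_{i-1})h_j(\hat Z_i).$$

**Proposition 5.1.** *For every $\kappa>0$ and $\vartheta\in\mathbb R$,*

$$\sup_{T\in\mathcal C_1}E|\hat\mu-\mu|\sim\frac{\kappa V}{16\log\log N}.$$

Estimating the diffusion therefore costs nothing to first order.

### 5.3 Models for the VIX

Guo and Li fit $b(x)=c_0+c_1x+c_2x^2$ and $\sigma(x)=x^\beta$ on $(0,\infty)$, and obtain $c_0=0.0053$ and $\beta=2.3695$. Suppose more generally that $c_0>0$ and $\beta>3/2$.

Near zero, the identity $A'=bq$ gives $A\ge c_0Q/2$. At infinity, $b/\sigma^2$ is integrable, so $A$ has a positive limit and $1-Q=O(x^{1-2\beta})$. The integral in Lemma 2.1 is therefore finite. By Theorem 4.1, $R_1(N)$ stays away from zero while $R_2(N)\to0$. In this model, a reliable estimate of $\mu$ rests on an assumption about the shape of the Lévy measure.

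The 3/2 diffusion $dX=\kappa X(\vartheta-X)dt+\sigma X^{3/2}dW$, with $\kappa,\vartheta>0$, behaves differently. Its reciprocal is a square-root process with mean reversion $\kappa\vartheta$, so $R_1(N)\sim\kappa\vartheta V/(16\log\log N)$.

## 6 Conclusions

Without a parametric family, the accuracy with which the mean rate of the clock can be estimated is governed by a truncated Kemeny constant of the diffusion. Complete monotonicity of the Lévy density replaces the eigenvalues by their square roots and makes uniformly consistent estimation possible for every diffusion considered here.

Two questions remain open. Our bounds give the exact constant when $K_k(c_*\log N)\sim K_k(C_*\log N)$. For the entries of Table 1 that are powers of $\log N$, they give only the order. We have also proved that the upper bound survives estimation of the diffusion only for the OU process.

## Appendix A: Proofs

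**Lemma 2.1.** The Dirichlet form of $X$ is $\int A(f')^2dx$. Lipschitz approximations of $1_{(l,x]}$ lie in its domain, since each boundary is reflecting or inaccessible. Testing the eigenvalue equation against them gives $A\varphi_n'(x)=-\lambda_n\int_l^x\varphi_nq$. Parseval's identity for $1_{(l,x]}-Q(x)$ then reads

$$Q(1-Q)=\sum_{n\ge1}A^2(\varphi_n')^2/\lambda_n^2 .$$

Divide by $A$, integrate, and use $\int A(\varphi_n')^2=\lambda_n$ to obtain the formula.

The scale density is $1/A$ and the speed density is $q$. By Feller's classification, $Q/A$ is integrable at $l$ exactly when $l$ is regular or entrance. An exit boundary is impossible because the speed measure is finite. The same argument applies at $r$.

Finally, apply the min-max principle to $n+1$ tent functions with disjoint supports in a fixed compact interval. This gives $\lambda_n\le Cn^2$. ∎

**Lemma 2.2.** (1) Two points of an interval $[y,2y)$ satisfy $|\omega-\omega'|/(\omega+\omega')<e^{-1}$. A resolved set $S$ thus has at most $1+u$ points in each such interval. Since $S\subset[\omega_1,u^{1/k}]$, we get $|S|\le Cu^2$.

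The same count shows that the points of $S$ in $[y,\infty)$ contribute at most $2(1+u)/y$ to $K(S)$. Taking $y=\omega_{\lfloor u\rfloor}$ gives $K(S)\le7\sum_{n\le u}1/\omega_n$. Also $K(S)\le\sum_{0<\lambda_n\le u}1/\omega_n$. The smaller of these two sums is $\Sigma_k(u)$, which is at most $u/\omega_1$.

(2) For $i,j\le n$, Assumption 2 gives $|\log(\omega_i/\omega_j)|\ge c|i-j|/n$. Hence $|\omega_i-\omega_j|/(\omega_i+\omega_j)\ge c|i-j|/n$. For $S=\{\omega_1,\dots,\omega_n\}$, it follows that

$$|B_{S\setminus\{\omega_j\}}(\omega_j)|\ge(c/n)^{n-1}(j-1)!\,(n-j)!\ge e^{-Cn}.\tag{A.1}$$

Thus $S$ is visible and resolved whenever $n\vee\lambda_n\le cu$ with $c$ small enough.

(3) Now $n\le C\lambda_n$, so $K_k(au)$ lies between the sums of $\lambda_n^{-1/k}$ over $0<\lambda_n\le cau$ and over $0<\lambda_n\le au$. There are $O(u^{1/k})$ eigenvalues between any two fixed multiples of $u$, and each contributes $O(u^{-1/k})$. ∎

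**Lemma 2.3.** Among the finitely many sets of visible points, choose $S$ to maximize

$$e^{u|S|}\prod_{\omega<\omega'\text{ in }S}\frac{\omega'-\omega}{\omega'+\omega}.$$

Removing a point cannot increase this quantity, so $S$ is resolved. Adding a visible point $\omega$ cannot increase it either, so $|B_S(\omega)|\le e^{-u}$. On $S$ itself, $B_S$ vanishes. ∎

**Lemma 3.1.** We have $\mu\lambda-v\lambda^2/2\le\phi(\lambda)\le\mu\lambda$. Taking $\lambda=\lambda_1\wedge(\mu_-/V)$ and using monotonicity shows that $\phi(\lambda_1)\ge c$. The transition operator therefore has norm at most $e^{-c\Delta}$ on centered functions. Summands in (3.1) at lag $j\ge1$ then have correlation at most $e^{-c\Delta(j-1)}$ in absolute value, which proves (3.1).

By (1.1), $E\hat m_n=m_n$. By (3.1), $E|\hat m_n-m_n|\le Ce^uN^{-1/2}$. Since $m_n\ge e^{-\Delta\mu_+\lambda_n}$, the Lipschitz bound for the logarithm above this level completes the proof. ∎

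**Lemma 3.2.** Let $\operatorname{Re}z=-1/H$ and $\zeta=z/\omega$ for $\omega\in S$. Then $-1/2\le\operatorname{Re}\zeta<0$, and the numbers $|\operatorname{Re}\zeta|$ sum to $1/2$ over $S$. On this strip, both $(1-\zeta)/(1+\zeta)$ and $e^{-2\zeta}$ have modulus at most $e^{3|\operatorname{Re}\zeta|}$. Their difference is bounded and vanishes to third order at zero, so it is at most $C|\zeta|^3$ in modulus. Replacing one factor at a time gives

$$|B_S(z)-e^{-Hz}|\le C|z|^3\sum_{\omega\in S}\omega^{-3}\le CH|z|^3 .$$

The poles of $B_S$ lie in $\operatorname{Re}z\le-2/H$, so Plancherel's theorem applies on the line $\operatorname{Re}z=-1/H$. It yields

$$\|e^{s/H}\eta\|_2\le CH\|e^{s/H}\chi_\tau'''\|_2\le CH\tau^{-7/2}=CH^{-13/8}.\qquad∎$$

**Proposition 3.1.** *Case $k=1$.* Let $f_0(s)=\chi_\tau(H-s)$. Let $U$ be the unitary convolution operator on $L^2(\mathbb R)$ with Fourier multiplier $B_S(it)$.

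A function in $L^2(0,\infty)$ is orthogonal to all $e^{-\omega s}$, $\omega\in S$, exactly when its Laplace transform is divisible by $B_S$ in the Hardy space. The orthogonal complement of their span is thus $UL^2(0,\infty)$, and

$$f_0-f=U\big(1_{(0,\infty)}U^*f_0\big).$$

Now $U^*f_0(s)=g(H-s)$. For $s>0$, this equals $\eta(H-s)1_{(0,H)}(s)$. Lemma 3.2 and $B_S(0)=1$ give

$$\|f-f_0\|_2\le CH^{-13/8},\qquad \Big|1-\int f\Big|=\Big|\int_0^H\eta\Big|\le CH^{-9/8}.$$

Put $p(s)=\sum a_\omega(1-e^{-\omega s})$. Then $p(0)=0$, $p'(0)=\int f$ and $p''=-f$. Hence

$$s-p(s)=s\Big(1-\int f\Big)+\int_0^s(s-t)f_0(t)\,dt+\int_0^s(s-t)(f-f_0)(t)\,dt .$$

The middle term lies between $0$ and $(s-H+\tau)_+\le s^2/(4(H-\tau))$. The last term is at most $s^{3/2}\|f-f_0\|_2\le C(s+s^2)H^{-13/8}$ in absolute value. Since

$$\mu-\sum a_\omega\phi(\omega)=\gamma(1-p'(0))+\int(s-p(s))\,\nu(ds),$$

the left side lies in $[-CH^{-9/8},\,V/(4H)+CH^{-9/8}]$. The midpoint of this interval is $V/(8H)=\rho_1(K)$, which proves the error bound.

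To bound the weights, pair $f$ with the function whose Laplace transform is $B_{S\setminus\{\omega\}}(z)/(z+\omega)$. That function has norm $(2\omega)^{-1/2}$, and the inner product equals $a_\omega\omega B_{S\setminus\{\omega\}}(\omega)/2$. As $\|f\|_2\le\|f_0\|_2\le C$ and $\omega\ge\omega_1$, the bound follows.

*Case $k=2$.* The bound on $a_\omega$ follows from $K\omega\ge1$. We claim that

$$\frac{2-B_S(w)-B_S(-w)}4=\sum_{\omega\in S}\frac1{B_{S\setminus\{\omega\}}(\omega)}\,\frac{-w^2}{\omega^2-w^2}.$$

Indeed, both sides are even, bounded at infinity and zero at $w=0$, and they have the same simple poles and residues. At $w=i\sqrt y$, the identity becomes

$$\sum_{\omega\in S}a_\omega\frac{\omega^4y}{\omega^2+y}=\frac1{K^2}\sin^2\Big(\sum_{\omega\in S}\arctan\frac{\sqrt y}\omega\Big)=:G(y).$$

Dividing by $y$ and letting $y\to0$ gives $\sum a_\omega\omega^2=1$. By (1.2),

$$\mu-\sum a_\omega\phi(\omega^2)=\int G(y)\frac{M(dy)}{y^2}\in\Big[0,\frac V{2K^2}\Big].$$

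The midpoint is $\rho_2(K)$. ∎

**Proposition 5.1.** The lower bound is in Table 1. For the upper bound, let $\Omega_N$ be the event $|\hat\vartheta-\vartheta|+|\hat\kappa-\kappa|\le N^{-1/4}$. By (3.1), its complement has probability $O(N^{-1/2})$ uniformly over $\mathcal C_1$. The loss is bounded, so the complement is negligible.

On $\Omega_N$, Proposition 3.1 applies to $S$, with $K(S)\sim\kappa^{-1}\log\log N$. By (A.1), the weights are at most $e^{Cn}=N^{o(1)}$. The logarithm defining $\hat\phi_j$ also has Lipschitz constant $N^{o(1)}$. Moreover, $|\phi(\hat\kappa j)-\phi(\kappa j)|\le\mu_+nN^{-1/4}$. It therefore suffices to prove

$$E\big[|\hat m_j-m_j|1_{\Omega_N}\big]\le e^{Cn}N^{-1/4},\qquad 1\le j\le n.$$

For a standard normal $W$, we have $\sqrt{j!}\,h_j(z)=E(z+iW)^j$. Together with $t^{2j}/j!\le20^je^{t^2/20}$ and $h_j'=\sqrt j\,h_{j-1}$, this gives

$$|h_j(z)|+|h_j'(z)|\le e^{Cj}e^{z^2/40}.$$

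Let $Z_i$ be $Y_{t_i}$ standardized with the true parameters, so that $Z_i$ is standard normal. On $\Omega_N$, $|\hat Z_i-Z_i|\le CN^{-1/4}(1+|Z_i|)$. By the mean value theorem and the Cauchy-Schwarz inequality, replacing $\hat Z_i$ by $Z_i$ changes $\hat m_j$ by at most $e^{Cn}N^{-1/4}$ in $L^1(\Omega_N)$. After this replacement, the statistic has mean $m_j$ and, by (3.1), variance at most $e^{Cn}/N$. ∎
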